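# Four Error-Free Additions Are Necessary and Sufficient for Accurate Latitude Intersections in the Standard Rounding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `AccuX` algorithm of Chen, Ullrich, and Panetta intersects a great circle arc with a circle of constant latitude. It uses 33 error-free additions to avoid losing half of the digits near tangency. We determine how many are needed in the standard model, where an ordinary operation may commit any relative error up to the unit roundoff $u$. We allow every finite program that is independent of the precision and correct in exact arithmetic.

With at most three error-free additions, the worst-case error near tangency is $\Omega(\sqrt u)$, even if all products, quotients, and square roots are exact. With four, a 90-operation algorithm has error $O(u)$. Its constant is absolute for intersection points on non-equatorial arcs of angle between $\arcsin u$ and $\pi/2$.

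The lower bound comes from a general theorem in the same model. Let $f$ be an irreducible polynomial whose Newton polytope has dimension $\mu$. Evaluating $f$ with error $O(u|f|+u^2)$ near a regular real zero requires $\mu-1$ error-free additions. This count is attained for dot products, Horner evaluation, and determinants of every size.

**Keywords.** error-free transformations, lower bounds, spherical geometry, floating-point arithmetic, Newton polytope

## 1 Introduction

Regridding and zonal averaging on the globe require the points where geodesic mesh edges cross circles of latitude. These points have a closed form containing a square root. When the two circles are nearly tangent, that root turns a rounding error of size $u$ into a position error of size $\sqrt u$.

Chen, Ullrich, and Panetta [3] address this loss by evaluating the formula with error-free transformations (EFTs), which return a rounded result together with its rounding error. Error-free additions are the costly ones. With a fused multiply-add (FMA), `TwoProd` takes two operations, whereas `TwoSum` takes six. As listed in [3], `AccuX` makes 25 calls to `TwoSum` and 8 to `FastTwoSum`. Its serial running time is reported to be about nine times that of direct evaluation.

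The analysis in [3] suggests that doubled precision is necessary, but it examines only one formula. Another formula might avoid the loss altogether, or need extra precision in only a few places.

We settle this question in the standard rounding model with EFTs as primitives. A program with three error-free additions has, in the worst case, no better order of accuracy than direct evaluation (Theorem 4.5). This holds however many other operations and branches it uses. Four error-free additions give error $O(u)$ under the conditions of Theorem 6.1. The algorithm achieving this computes the normal of the arc only to working precision. It then uses EFTs to measure the effect of the resulting error.

The lower bounds are statements about the model. In IEEE arithmetic, `TwoSum` is built from ordinary additions, and its exactness follows from properties of rounding that the model omits. Our bounds count the additions for which an error analysis must know more than a relative error bound of $u$. They do not count machine instructions.

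### 1.1 Previous Work

The closest earlier work is that of Demmel, Dumitriu, and Holtz [4], surveyed in [5]. They ask which polynomials can be evaluated with small relative error in the standard model, possibly extended by accurate black-box operations. They show, for example, that $x+y+z$ cannot be so evaluated with rounded additions and multiplications. We adopt their independent, adversarial rounding errors and their requirement of correctness in exact arithmetic.

Their results identify which kinds of operation are needed. We bound the number of uses, quantify the error when there are too few, and allow division and square roots. Newton polytopes occur in their work for a different purpose, the selection of dominant terms.

Miller [10] initiated the study of operation counts under stability requirements. Kornerup, Lefèvre, Louvet, and Muller [8] showed that the six-operation `TwoSum` is minimal among branch-free algorithms made of additions and subtractions. Zhang and Aiken [12] give a method for verifying networks of `TwoSum` operations. Our use of transcendence degree descends from the lower bounds of Motzkin and Belaga for exact polynomial evaluation; see [2, Chapter 5]. Here, however, arbitrarily many rounded additions are free.

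For the upper bounds we use the compensated dot product [11], the compensated Horner scheme [9], and Kahan's difference of products [7]. Computing only residuals in extra precision is the classical idea of iterative refinement [6].

### 1.2 Problem Definition

An input is $\xi=(\mathbf x_1,\mathbf x_2,z_0)\in\mathbb R^7$, where $\mathbf x_i=(x_i,y_i,z_i)$. As in [3], the endpoints represent directions and need not have length exactly one. The great circle has normal $\mathbf n=\mathbf x_1\times\mathbf x_2$, and we assume $\mathbf n_{xy}=(n_x,n_y)\ne0$. We seek a unit vector $\mathbf P$ with $\mathbf n\cdot\mathbf P=0$ and $P_z=z_0$. Error is measured by Euclidean distance.

### 1.3 Outline of the Paper

Section 2 collects the formulas, and Section 3 defines the model. Section 4 proves the lower bounds. Section 5 shows that the general bound is attained for three standard operators. Section 6 presents and analyzes the intersection algorithm. Sections 7 and 8 give conclusions and open questions.

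## 2 Intersection Point Formulas

Define
$$Q(\mathbf v)=\|\mathbf v_{xy}\|^2-z_0^2\|\mathbf v\|^2=(1-z_0^2)\|\mathbf v\|^2-v_z^2,\qquad D(\xi)=Q(\mathbf n).$$
The circles meet exactly when $D\ge0$. With $s=\sqrt D$, one intersection point is [3]
$$\mathbf P=\left(-\frac{z_0n_xn_z+sn_y}{\|\mathbf n_{xy}\|^2},\ -\frac{z_0n_yn_z-sn_x}{\|\mathbf n_{xy}\|^2},\ z_0\right).\tag{2.1}$$
Replacing $s$ by $-s$ gives the other, and our arguments apply to it equally.

We call an input *tangent* if $\mathbf n\neq0$, $0<|z_0|<1$, and $D=0$. At such an input $\partial D/\partial z_0\ne0$. It is therefore a *regular zero* of $D$, meaning a real zero with nonzero gradient.

The following identities recover $s^2$ from an inaccurate normal.

**Lemma 2.1.** *Let $\mathbf m=\lambda\mathbf n+\mathbf d$ with $\mathbf d\perp\mathbf n$, and let $r_i=\mathbf m\cdot\mathbf x_i$. Then*
$$\lambda^2D=Q(\mathbf m)+2m_zd_z-d_z^2-(1-z_0^2)\|\mathbf d\|^2,\tag{2.2}$$
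$$r_1\mathbf x_2-r_2\mathbf x_1=\mathbf n\times\mathbf d,\qquad(\mathbf n\times\mathbf d)\times\mathbf n=\|\mathbf n\|^2\mathbf d.\tag{2.3}$$

*Proof.* For (2.2), substitute $\|\lambda\mathbf n\|^2=\|\mathbf m\|^2-\|\mathbf d\|^2$ and $\lambda n_z=m_z-d_z$ into $Q(\lambda\mathbf n)$. For (2.3), expand the triple products and use $r_i=\mathbf d\cdot\mathbf x_i$. ∎

For a polynomial $f$ in $N$ variables, let $L(f)\subseteq\mathbb Q^N$ be the span of the differences of its exponent vectors. The dimension of its Newton polytope is $\mu(f)=\dim L(f)$. A weight vector $w$ is orthogonal to $L(f)$ exactly when it gives all monomials of $f$ the same weight.

**Lemma 2.2.** *The polynomial $D$ is irreducible over $\mathbb R$, and $\mu(D)=5$.*

*Proof.* Write $D=A-z_0^2B$, where $A=\|\mathbf n_{xy}\|^2$ and $B=A+n_z^2$. At $\mathbf x_2=(0,0,1)$ we have $n_z=0$ and $A=x_1^2+y_1^2$. The irreducible polynomial $n_z$ thus does not divide $A$, so $A$ and $B$ are coprime.

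A proper factorization of $D$ would therefore have two factors linear in $z_0$. Then $AB$ would be a square, and so would $\pm A$. The restriction $x_1^2+y_1^2$ rules this out.

The monomials of $D$ include
$$(y_1z_2)^2,\quad(z_1y_2)^2,\quad(z_1x_2)^2,\quad(x_1z_2)^2,\quad z_0^2(y_1z_2)^2,\quad z_0^2(x_1y_2)^2.$$
If these have equal weight, then $z_0$ has weight zero and the three coordinates of each endpoint share a weight. Conversely, $D$ is homogeneous in each endpoint. Hence $\dim L(D)^\perp=2$. ∎

## 3 Notation and Assumptions

Let $\mathbb F$ be the binary floating-point numbers of precision $p$ with unbounded exponents, and let $u=2^{-p}$.

A *program* is a finite tree of instructions with finitely many real constants. Neither the tree nor the constants depend on $p$. Each instruction acts on inputs, constants, or earlier results, and each leaf returns some of these values. Table 1 lists the instructions.

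**Table 1: Instructions.**

| Instruction | Result |
|---|---|
| ordinary addition $a\oplus b$ | $(a+b)(1+\delta)$ |
| $a\otimes b$, $a\oslash b$, $\mathtt{sqrt}(a)$ | the exact result times $1+\delta$ |
| $\mathtt{FMA}(a,b,c)$ | $(ab+c)(1+\delta)$ |
| $\mathtt{TwoProd}(a,b)$ | $[t,\ ab-t]$, where $t=ab(1+\delta)$ |
| error-free addition $\mathtt{TwoSum}(a,b)$ | $[t,\ a+b-t]$, where $t=(a+b)(1+\delta)$ |
| negation; branching on the sign ($-$, $0$, $+$) of a value | exact |

In an *$\varepsilon$-run*, each instruction has its own arbitrary $\delta$ with $|\delta|\le\varepsilon$. The *ideal run* has every $\delta=0$. A program *computes* a function on a set if, at every real input in that set, its ideal run is defined and returns the function's value. Unless stated otherwise, an error bound must hold for all $u$-runs on inputs with coordinates in $\mathbb F$.

A program *uses $k$ error-free additions* if each path contains at most $k$ of them. We count a `FastTwoSum`, or an addition performed in higher precision, as one.

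For $e\in\mathbb Z^N$ we write $\xi^e=\prod_j\xi_j^{e_j}$. For $w\in\mathbb Z^N$ and $\lambda>0$ we write $\lambda^w\xi=(\lambda^{w_j}\xi_j)_j$.

## 4 Evaluation with Too Few Error-Free Additions

The plan is to choose rounding errors that make a program behave as though it had received a slightly different input. Each error-free addition restricts the directions in which the input can be displaced. If there are too few restrictions, some remaining direction is transverse to the zero set of $f$.

In the runs we construct, only ordinary additions commit errors. We regard an FMA as an exact product followed by an ordinary addition. Each EFT returns the exact result and a zero. Constants in this section may depend on the program.

Let $K\subset\mathbb R$ be a countable field containing the program's constants. Given a point $\xi^*$ with nonzero coordinates and a subspace $\Lambda\subseteq\mathbb Q^N$, put
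$$\operatorname{td}(\Lambda)=\operatorname{trdeg}_K K\big((\xi^*)^e:\ e\in\Lambda\cap\mathbb Z^N\big).$$

### 4.1 Hiding a Change of Input

Let $w\in\mathbb Z^N$, and let $C\ge2$ be an integer. Define $\mathcal A(w,C)$ to be the set of inputs $\eta$ whose ideal run is defined and has the following property:

> Whenever $|\lambda-1|\le1/C$, some $C|\lambda-1|$-run on $\lambda^w\eta$ follows the same path as the ideal run on $\eta$ and reproduces each of its values to relative error at most $C|\lambda-1|$.

**Lemma 4.1.** *Suppose the program uses $k$ error-free additions. Let $\eta^{(j)}\to\xi^*$ be inputs whose ideal runs are defined, where $\xi^*$ has nonzero coordinates. There are a subsequence and a subspace $\Lambda\subseteq\mathbb Q^N$ such that:*

*(a) $\operatorname{td}(\Lambda)\le k$;*

*(b) every rational vector orthogonal to $\Lambda$ has a positive multiple $w\in\mathbb Z^N$ for which the whole subsequence lies in $\mathcal A(w,C)$ for some $C$.*

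*Proof.* Pass to a subsequence on which the path and the signs of all values in the ideal run are constant. We may also assume that, at each addition $v=a+b$ with nonzero operands, the ratio $b/a$ converges to some $t\in[-\infty,\infty]$.

Form a rational vector space $E$ with one basis vector $[v]$ for each input, constant, and result on the path whose value is nonzero. Let $R\subseteq E$ be spanned by the following vectors.

1. The vector $[c]$ for each nonzero constant. For nonzero $v=ab$, $v=a/b$, and $v=\sqrt a$, respectively, the vectors $[v]-[a]-[b]$, $[v]-[a]+[b]$, and $2[v]-[a]$. The vector $[v]-[a]$ when $a\ne0$ and $v$ is $-a$ or a sum of $a$ and a zero value.
2. The vector $[b]-[a]$ for each ordinary addition with $t=-1$.
3. For each error-free addition $v=a+b$ with nonzero operands, the vector $[b]-[a]$, and also $[v]-[a]$ if $v\ne0$.

Identify $\mathbb Q^N$ with the span of the inputs in $E$, and set $\Lambda=R\cap\mathbb Q^N$.

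*Proof of (a).* Call an addition in item 3 *balanced* if $t\notin\{0,-1,\pm\infty\}$. Suppose that $k_1$ are balanced and $k_2$ are not, so that $k_1+k_2\le k$. Adjoin the limits $t$ of the balanced additions to $K$, and let $F$ be the field of real numbers algebraic over the result. Then $\operatorname{trdeg}_KF\le k_1$.

Call $\sum r_v[v]\in E$ *tame* if $\prod|v|^{r_v}$ converges along the subsequence to a positive element of $F$. The tame vectors form a rational subspace. The vectors in items 1 and 2 are tame. So are those of a balanced addition, whose limits are $|t|$ and $|1+t|$.

An unbalanced addition contributes at most one dimension modulo the tame vectors. If $v=0$, its only vector is tame. Otherwise the span of its two vectors contains a nonzero tame vector:

- $[v]-[a]$ if $t=0$;
- $[v]-[b]$ if $t=\pm\infty$;
- $[b]-[a]$ if $t=-1$.

The tame vectors of $R$ thus have codimension at most $k_2$ in $R$. The same then holds in $\Lambda$. For a tame integer vector $e\in\Lambda$ we have $(\xi^*)^e\in F$. Hence $\operatorname{td}(\Lambda)\le k_1+k_2$.

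*Proof of (b).* A rational functional on $\mathbb Q^N$ that vanishes on $\Lambda$ extends to a functional on $E$ that vanishes on $R$. After multiplication by a positive integer, it assigns an integer weight $w(v)$ to each basis vector. Replace each nonzero ideal value $v$ by
$$\tilde v=\lambda^{w(v)}v,$$
and leave the zero values unchanged. We check that these values form a run on $\lambda^w\eta^{(j)}$.

All signs are preserved, so the path is the same. By item 1, the constants are unchanged, and products, quotients, roots, negations, and additions of zero remain exact. By item 3, error-free additions remain exact.

It remains to consider an ordinary addition $v=a+b$ with nonzero operands.

- If $t=-1$, item 2 gives $\tilde a+\tilde b=\lambda^{w(a)}v$.
- If $t\ne-1$, then $v\ne0$, and $(|a|+|b|)/|v|$ is bounded along the subsequence.

In both cases $\tilde a+\tilde b=v\,(1+O(|\lambda-1|))$, uniformly in $j$. For $\lambda$ near 1, we obtain $\tilde v=(\tilde a+\tilde b)(1+\delta)$ with $\delta=O(|\lambda-1|)$. A sufficiently large $C$ now works for the whole subsequence. ∎

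### 4.2 Moving Away from the Zero Set

Let $f$ be irreducible over $\mathbb R$ with $\mu(f)\ge2$, and enlarge $K$ to contain its coefficients. At a regular zero $\xi^*$ with nonzero coordinates, put $\gamma=(\xi_j^*\,\partial_jf(\xi^*))_j$. Call $\xi^*$ *typical* if it satisfies two conditions:

- (T1) Every $w\in\mathbb Q^N$ with $w\cdot\gamma=0$ is orthogonal to $L(f)$.
- (T2) $\operatorname{td}(L(f))\ge\mu(f)-1$.

**Lemma 4.2.** *Every regular zero of $f$ is a limit of typical zeros. For $f=D$, a tangent input with unit endpoints is a limit of typical zeros with unit endpoints.*

*Proof.* Near a regular zero, the zero set is a graph over $N-1$ of the coordinates. Choose these coordinates algebraically independent over $K$, and let $\xi^*$ be the resulting zero. Its ideal in $K[\xi]$ is a prime of height one containing $f$, so it equals $(f)$. In particular, no coordinate of $\xi^*$ vanishes.

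If $w\cdot\gamma=0$, then $f$ divides $\sum_jw_j\xi_j\partial_jf$. By degree, the quotient is constant. Comparing coefficients shows that all monomials of $f$ have equal weight, which is (T1).

Extend an integer basis of $L(f)$ by $N-\mu(f)$ integer vectors to a basis of $\mathbb Q^N$. Every coordinate of $\xi^*$ is algebraic over the field generated by the corresponding monomials. Hence $\operatorname{td}(L(f))+N-\mu(f)\ge N-1$, which is (T2).

For $D$, normalizing the endpoints multiplies $\gamma$ by a positive scalar. It also leaves $(\xi^*)^e$ unchanged for integer $e\in L(D)$. Both conditions therefore survive normalization. ∎

We use two standard facts of real algebraic geometry [1, Chapter 2]. A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. The boundary of a semialgebraic subset of $\mathbb R^N$ lies in the zero set of a nonzero polynomial.

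**Proposition 4.3.** *Let $\xi^*$ be a typical zero of $f$. Suppose that the program uses at most $\mu(f)-2$ error-free additions, and that its ideal run is defined near $\xi^*$ wherever $f>0$. There are a neighborhood $V$ of $\xi^*$, a nonzero polynomial $g$, and constants $c,\varepsilon_0>0$ with the following property.*

*Let $\xi\in V$ satisfy $f(\xi)>0$, and let $0<\varepsilon\le\varepsilon_0$. If $g$ has no zero within distance $\varepsilon$ of $\xi$, then there is a point $\eta$ with*
$$\|\eta-\xi\|\le\varepsilon,\qquad f(\eta)\ge f(\xi)+c\varepsilon,\tag{4.1}$$
*such that some $\varepsilon$-run on $\xi$ returns the ideal outputs at $\eta$ to relative error at most $\varepsilon$.*

*Proof.* Take any sequence tending to $\xi^*$ on which $f>0$, and apply Lemma 4.1. If every rational $w\perp\Lambda$ had $w\cdot\gamma=0$, then (T1) would give $L(f)\subseteq\Lambda$. This is impossible by (T2) and Lemma 4.1(a). After changing the sign of $w$ if necessary, we find that a subsequence lies in some $\mathcal A(w,C)$ with $w\cdot\gamma>0$.

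There are countably many sets $\mathcal A(w,C)$ with $w\cdot\gamma>0$. Finitely many of them cover $V\cap\{f>0\}$ for some neighborhood $V$ of $\xi^*$. Otherwise we could enumerate the sets and choose a sequence as above whose $j$th term avoids the first $j$ sets, a contradiction.

These finitely many sets are semialgebraic. Choose $g\ne0$ vanishing on all their boundaries. By shrinking $V$ and $\varepsilon_0$, we may assume that for each of their weight vectors, $\sum_jw_j\xi_j\partial_jf$ is bounded below by a positive constant within distance $\varepsilon_0$ of $V$.

Now take $\xi$ and $\varepsilon$ as in the statement, and choose a covering set $\mathcal A(w,C)$ containing $\xi$. The closed ball of radius $\varepsilon$ about $\xi$ is connected and misses the boundary of this set. It therefore lies inside the set.

Put $\lambda=1+c_0\varepsilon$ and $\eta=\lambda^w\xi$, where $c_0>0$ is a sufficiently small constant. Then $\eta$ lies in the ball, and differentiating $f(\lambda^w\xi)$ in $\lambda$ gives (4.1). Since $\eta\in\mathcal A(w,C)$ and $\xi=(1/\lambda)^w\eta$, the required run exists. ∎

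### 4.3 Floating-Point Inputs

To apply Proposition 4.3, we need floating-point inputs that stay away from the zeros of $g$. We claim that there is $c_1\in(0,1]$ such that, for all large $p$, some $\xi\in\mathbb F^N$ satisfies
$$\|\xi-\xi^*\|=O(u),\qquad0<f(\xi)=O(u),\qquad g\ne0\text{ within distance }c_1u\text{ of }\xi.\tag{4.2}$$

Fix a power of two $H>1+\max_j|\xi_j^*|$. All multiples of $Hu$ in $[-H,H]$ belong to $\mathbb F$. Let $\xi^0$ be a point of $Hu\,\mathbb Z^N$ nearest to $\xi^*+Bu\nabla f(\xi^*)$, and consider the grid
$$\Gamma=\xi^0+Hu\,\{0,\dots,\deg g\}^N.$$
If $B$ is a sufficiently large constant, the first two conditions in (4.2) hold throughout $\Gamma$ for large $p$.

Choose $\xi\in\Gamma$ maximizing $|g|$. The maximum absolute value on $\{0,\dots,\deg g\}^N$ is a norm on the polynomials of degree at most $\deg g$, so $g(\xi)\ne0$. Equivalence of norms, after translation and rescaling, gives $\|\nabla g\|=O(|g(\xi)|/u)$ within distance $u$ of $\Gamma$. The third condition follows from the mean value theorem.

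### 4.4 Lower Bound Results

**Theorem 4.4.** *Let $f$ be irreducible over $\mathbb R$, and let the open set $U$ contain a regular zero of $f$. A program that computes $f$ on $U$ with error $O(u|f|+u^2)$ needs at least $\mu(f)-1$ error-free additions.*

*Proof.* Suppose it uses at most $\mu(f)-2$. Choose a typical zero in $U$, take $\xi$ from (4.2), and apply Proposition 4.3 with $\varepsilon=c_1u$. Since $f(\eta)=O(u)$, the resulting run returns $f(\eta)+O(u^2)$. By (4.1), its error is $\Omega(u)$. The permitted error at $\xi$ is $O(u^2)$. ∎

**Theorem 4.5.** *Let the open set $U\subseteq\mathbb R^7$ contain a tangent input with unit endpoints. Suppose that a program computes $\mathbf P$ on $U\cap\{D>0\}$ using at most three error-free additions. There is $c>0$ such that the following hold for all sufficiently large $p$.*

*(a) Some input in $U\cap\mathbb F^7$, with $D>0$ and $\|\mathbf x_i\|=1+O(u)$, has a $u$-run with error at least $c\sqrt u$.*

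*(b) For every $\varepsilon\in[u^2,u]$, some input in $U\cap\mathbb F^7$ with $D>0$ has an $\varepsilon$-run with error at least $c\sqrt\varepsilon$.*

*All products, quotients, and square roots in these runs are exact.*

*Proof.* By Lemmas 2.2 and 4.2, Proposition 4.3 applies to $D$ at a typical tangent input $\xi^*\in U$ with unit endpoints. Shrink $V$ so that its closure lies in $U$ and every zero of $D$ in $V$ is tangent.

Suppose that $\xi$ and $\varepsilon$ satisfy the hypotheses of the proposition, and that $D(\xi)=O(\varepsilon)$. Then $D(\eta)=O(\varepsilon)$ as well, so
$$s(\eta)-s(\xi)=\frac{D(\eta)-D(\xi)}{s(\eta)+s(\xi)}=\Omega(\sqrt\varepsilon).$$
Near $\xi^*$, formula (2.1) has the form $\mathbf P=\mathbf A+s\mathbf B$, with $\mathbf A,\mathbf B$ smooth and $\|\mathbf B\|=1/\|\mathbf n_{xy}\|$. Hence $\|\mathbf P(\eta)-\mathbf P(\xi)\|=\Omega(\sqrt\varepsilon)$. The run supplied by the proposition returns $\mathbf P(\eta)+O(\varepsilon)$, so its error is $\Omega(\sqrt\varepsilon)$. Together with (4.2), this proves (a).

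For (b), we need floating-point inputs closer to tangency. Write $g=D^ig_1$ with $D\nmid g_1$. The first paragraph of the proof of Lemma 4.2, with the coefficients of $g_1$ adjoined to $K$, gives a tangent input $\xi^\circ\in V$ with $g_1(\xi^\circ)\ne0$.

Every tangent input is the member $\tau=0$ of a family
$$z_0=b+a\tau,\qquad\mathbf x_i=\mathcal R\big(\alpha_i\,(a-b\tau,\ 0,\ b+a\tau)+\beta_i\,(J\tau,\ 1,\ 0)\big).$$
Here $a>0$, $a^2+b^2=1$, $\mathcal R$ is a rotation about the $z$-axis, and $J$ is any integer with $Ja>1$. Along this family,
$$\mathbf n=(\alpha_1\beta_2-\alpha_2\beta_1)\,\mathcal R(-z_0,\ J\tau z_0,\ a-b\tau).$$
Since $(a-b\tau)^2+z_0^2=1+\tau^2$, we obtain
$$D=(\alpha_1\beta_2-\alpha_2\beta_1)^2\,z_0^2\,\big(J^2(1-z_0^2)-1\big)\,\tau^2.$$
This is positive and of order $\tau^2$ for small $\tau\ne0$.

After a small change of $\xi^\circ$, we may assume that $a$, $b$, and $\mathcal R$ are rational. We may also assume that $\alpha_i,\beta_i\in q\,\mathbb Z[1/2]$, where $q$ is a common denominator of the entries of $\mathcal R$, $a\mathcal R$, and $b\mathcal R$. The endpoint coordinates are then affine functions of $\tau$ with fixed dyadic coefficients.

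Write $(a,b)=(a',b')/q'$ using a primitive Pythagorean triple, so that $\gcd(a',q')=1$. Take $\tau=T/2^j$ with $a'T\equiv-2^jb'\pmod{q'}$. Then $z_0\in2^{-j}\mathbb Z$. If $p-j$ is a sufficiently large constant and $\tau$ is small, all seven inputs lie in $\mathbb F$.

The admissible values of $\tau$ form an arithmetic progression with step $O(u)$. Since $\sqrt\varepsilon\ge u$, one of them is $\Theta(\sqrt\varepsilon)$. The corresponding input has $D=\Theta(\varepsilon)$, and neither $D$ nor $g_1$ vanishes within distance $c_2\varepsilon$ of it, for a constant $c_2\in(0,1]$. The first part of the proof, applied with $c_2\varepsilon$, gives (b). ∎

Part (b) confirms, for every program in the model, the suggestion of [3] that the precision must be doubled. To obtain error $O(u)$ by increasing the working precision, one needs unit roundoff $O(u^2)$. This remains true even if three additions are exact.

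## 5 Optimal Accurate Operators

Theorem 4.4 is sharp for several common operators.

**Corollary 5.1.** *Let $n\ge3$. On a sufficiently small neighborhood of any regular zero, the least number of error-free additions needed to compute $f$ with error $O(u|f|+u^2)$ is given in Table 2.*

**Table 2: Optimal counts. All variables are inputs.**

| $f$ | $\mu(f)$ | Error-free additions |
|---|---|---|
| $\sum_{i=1}^na_ib_i$ | $n-1$ | $n-2$ |
| $\sum_{i=0}^na_it^i$ | $n$ | $n-1$ |
| $\det A$, with $A$ of order $n$ | $(n-1)^2$ | $n(n-2)$ |

*Proof.* The three polynomials are irreducible. The first two have affinely independent exponent vectors. The Newton polytope of the third is the polytope of doubly stochastic matrices, which has dimension $(n-1)^2$. Theorem 4.4 gives the lower bounds.

The compensated dot product [11] and compensated Horner scheme [9] have error $O(u|f|+u^2)$ on bounded sets. They use $n-1$ and $n$ calls to `TwoSum`, respectively. In each, the operands of the last call sum to $f+O(u)$. Replacing that call by an ordinary addition therefore preserves the error bound.

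At a regular zero of the determinant, some cofactor is nonzero. After permuting rows and columns, assume it is $C_{nn}$. Evaluate the cofactors $C_{ij}$ in ordinary arithmetic, with absolute error $O(u)$. Let $\mathbf v$ be the computed vector $(C_{n1},\dots,C_{nn})$. Then $A\mathbf v=(\det A)\mathbf e_n+O(u)$, and the identity
$$\det A=\frac1{v_n}\sum_{i=1}^nC_{in}\,(A\mathbf v)_i$$
holds exactly.

Compute each $(A\mathbf v)_i$ with $n-2$ error-free additions, and evaluate the right-hand side in ordinary arithmetic. Each $(A\mathbf v)_i$ is $O(|\det A|+u)$, so the total error is $O(u|\det A|+u^2)$. ∎

In particular, the determinant that orients three points on the sphere needs exactly three error-free additions in this sense.

We will also use Kahan's difference of products, which needs none. The operation $\mathtt{DOP}(a,b,c,d)$ sets $[t,e]=\mathtt{TwoProd}(c,d)$ and returns $\mathtt{FMA}(a,b,-t)\oplus(-e)$. Since $ab-t=(ab-cd)+e$ and $|e|\le u|cd|$,
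$$\mathtt{DOP}(a,b,c,d)=ab-cd+O\big(u|ab-cd|+u^2|cd|\big).\tag{5.1}$$

## 6 Accurate Intersection with Four Error-Free Additions

**Algorithm 1: `ResX`.** Input: $\mathbf x_1,\mathbf x_2,z_0$.

1. $\mathbf m\gets\big(\mathtt{DOP}(y_1,z_2,z_1,y_2),\ \mathtt{DOP}(z_1,x_2,x_1,z_2),\ \mathtt{DOP}(x_1,y_2,y_1,x_2)\big)$
2. For $i=1,2$:
   - $[a,e_1]\gets\mathtt{TwoProd}(m_x,x_i)$; $\ [b,e_2]\gets\mathtt{TwoProd}(m_y,y_i)$
   - $[t,e_3]\gets\mathtt{TwoSum}(a,b)$
   - $\hat r_i\gets\mathtt{FMA}(m_z,z_i,t)\oplus((e_1\oplus e_2)\oplus e_3)$
3. Square $m_x,m_y,m_z,z_0$ with `TwoProd`, obtaining $[X,e_X]$, $[Y,e_Y]$, $[W,e_W]$, $[Z,e_Z]$
4. $[S,e_4]\gets\mathtt{TwoSum}(X,Y)$; $\ e_S\gets(e_X\oplus e_Y)\oplus e_4$
5. $[T,e_5]\gets\mathtt{TwoSum}(S,W)$; $\ e_T\gets(e_S\oplus e_W)\oplus e_5$
6. $\hat Q\gets\mathtt{FMA}(-Z,T,S)\oplus\mathtt{FMA}(-e_Z,T,\mathtt{FMA}(-Z,e_T,e_S))$
7. $\hat\ell_1\gets\mathtt{DOP}(x_2,m_y,y_2,m_x)$; $\ \hat\ell_2\gets\mathtt{DOP}(y_1,m_x,x_1,m_y)$
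8. $G\gets\mathtt{FMA}(\hat r_1,\hat\ell_1,\hat r_2\otimes\hat\ell_2)$; $\ \hat D\gets\mathtt{FMA}((2\otimes m_z)\oslash T,\ G,\ \hat Q)$
9. $\hat s\gets\mathtt{sqrt}(\max(\hat D,0))$; $\ q\gets z_0\otimes m_z$
10. Return $\hat{\mathbf P}=\big(-\mathtt{FMA}(q,m_x,\hat s\otimes m_y)\oslash S,\ -\mathtt{FMA}(q,m_y,-\hat s\otimes m_x)\oslash S,\ z_0\big)$

Step 1 computes an approximate normal $\mathbf m$. Step 2 uses two error-free additions to measure how far $\mathbf m$ is from being orthogonal to the endpoints. Steps 3–6 use the other two to evaluate $Q(\mathbf m)$. Steps 7 and 8 apply the correction in (2.2). The remaining steps evaluate (2.1) in ordinary arithmetic.

### 6.1 Error Analysis of `ResX`

For fixed $\delta$'s, the output is invariant under positive scaling of either endpoint. We may therefore take $\|\mathbf x_1\|=\|\mathbf x_2\|=1$ in the analysis. Put
$$h=\|\mathbf n\|,\qquad\nu=\|\mathbf n_{xy}\|>0,\qquad\rho=\max_i\|\mathbf P-\mathbf x_i\|,\qquad\kappa=1+\rho/h.$$
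Assume that $D\ge0$, that $h\ge u$, and that $u$ is below a small absolute constant. All implied constants in this subsection are absolute.

We have $s\le\nu\le h\le1$ and $|z_0|\le\nu/h$. Let $\Pi$ be the orthogonal projection onto the plane of the arc. Then $\|\Pi\mathbf e_z\|=\nu/h$, so also $|z_1|,|z_2|\le\nu/h$.

*The normal.* Write $\mathbf m=\mathbf n+\boldsymbol\Delta$. The products that form $n_x$ and $n_y$ have size at most $\nu/h$. Thus (5.1) and $u\le h$ give
$$\|\boldsymbol\Delta_{xy}\|=O(u\nu),\qquad|\Delta_z|=O(uh).$$
In Lemma 2.1 we therefore have $\lambda=1+O(u)$ and
$$\|\mathbf d\|=\|\Pi\boldsymbol\Delta\|\le\|\boldsymbol\Delta_{xy}\|+|\Delta_z|\,\nu/h=O(u\nu).$$
Since $|d_z|\le\|\mathbf d\|\nu/h$, we get $m_zd_z=O(u\nu^2)$. Identity (2.2) now yields
$$s^2=Q(\mathbf m)+2m_zd_z+O(us^2+u^2\nu^2),\qquad Q(\mathbf m)=O(s^2+u\nu^2).\tag{6.1}$$

*The residuals.* We have $r_i=\mathbf d\cdot\mathbf x_i=O(u\nu)$. In step 2, each of $e_1,e_2,e_3$ is $O(u\nu)$, and
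$$m_zz_i+t=r_i-(e_1+e_2+e_3).$$
Every ordinary rounding in this step thus acts on a quantity of size $O(u\nu)$. Hence
$$\hat r_i=r_i+O(u^2\nu).\tag{6.2}$$

*The quadratic form.* Steps 3–5 give
$$S+e_S=\|\mathbf m_{xy}\|^2+O(u^2\nu^2),\qquad e_S=O(u\nu^2),$$
$$T+e_T=\|\mathbf m\|^2+O(u^2h^2),\qquad e_T=O(uh^2).$$
In particular, $S=\nu^2(1+O(u))$ and $T=h^2(1+O(u))$. Since $Z+e_Z=z_0^2\le\nu^2/h^2$,
$$Q(\mathbf m)=(S-ZT)+(e_S-Ze_T-e_ZT)+O(u^2\nu^2).$$
Each term in the second bracket is $O(u\nu^2)$. By (6.1), the first bracket is $O(s^2+u\nu^2)$. Accounting for the four roundings in step 6 gives
$$\hat Q=Q(\mathbf m)+O(us^2+u^2\nu^2).\tag{6.3}$$

*The correction.* Step 7 approximates $\ell_1=(\mathbf x_2\times\mathbf m)_z$ and $\ell_2=-(\mathbf x_1\times\mathbf m)_z$. By (2.3),
$$r_1\ell_1+r_2\ell_2=\big((\mathbf n\times\mathbf d)\times\mathbf m\big)_z=h^2d_z+O(u^2\nu^2h).$$
The last estimate holds because the $z$-component of a cross product with $\boldsymbol\Delta$ involves only $\boldsymbol\Delta_{xy}$.

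Let $M=\max_i|\ell_i|$. By (5.1), $\hat\ell_i=\ell_i+O(uM+u^2\nu)$. Combining this with (6.2) and $u\le h$, we obtain
$$G=h^2d_z+O(u^2\nu^2h+u^2\nu M).$$
Step 8 multiplies $G$ by $(2m_z/h^2)(1+O(u))$. The product equals
$$2m_zd_z+O(u^2\nu^2+u^2\nu M/h).\tag{6.4}$$

The linear form $\mathbf v\mapsto(\mathbf v\times\mathbf n)_z$ has norm $\nu$, and by (2.1) its value at $\mathbf P$ is $-s$. Therefore $M\le s+\nu\rho+O(u\nu)$. Substituting this into (6.4) and using (6.1), (6.3), $s\le\nu$, and $u\le h$ gives
$$\hat D=s^2+O(u\nu s+u^2\nu^2\kappa).\tag{6.5}$$

*The intersection point.* Replacing $\hat D$ by $\max(\hat D,0)$ does not increase its error. We bound the error of the square root in two cases.

- If $s\ge u\nu\sqrt\kappa$, use $|\sqrt a-s|\le|a-s^2|/s$.
- If $s<u\nu\sqrt\kappa$, use $|\sqrt a-s|\le\sqrt{|a-s^2|}$.

In both cases (6.5) gives $\hat s=s+O(u\nu\sqrt\kappa)$. Since $\kappa\le1+2/u$, we also have $\hat s=O(\nu)$.

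Finally, $q=z_0n_z+O(u\nu)$ and $|z_0n_z|\le\nu$. Each numerator in step 10 thus has size $O(\nu^2)$ and error $O(u\nu^2\sqrt\kappa)$. Division by $S$ leaves an error of $O(u\sqrt\kappa)$.

### 6.2 Error Analysis Results and Discussion

We have proved the following.

**Theorem 6.1.** *There are absolute constants $C,u_0>0$ with the following property. Let $u\le u_0$, and let $\theta$ be the angle between the endpoints. Suppose that $\sin\theta\ge u$, $\mathbf n_{xy}\ne0$, and $D\ge0$. Let $\rho$ be the larger of the distances from $\mathbf P$ to the two normalized endpoints. Then every $u$-run of `ResX` satisfies*
$$\|\hat{\mathbf P}-\mathbf P\|\le Cu\sqrt{1+\rho/\sin\theta}.$$

If $\theta\le\pi/2$ and $\mathbf P$ lies on the arc, then $\rho\le2\sin(\theta/2)\le\sqrt2\sin\theta$. The error is then at most $2Cu$, however close the input is to tangency, to the equator, or to a pole. An IEEE round-to-nearest execution without underflow or overflow is a $u$-run, so this bound also holds in hardware.

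Theorems 4.5 and 6.1 apply to the same inputs. Take a small neighborhood of a tangent input with unit endpoints whose point of contact is interior to the arc. Direct evaluation, with the radicand clamped at zero, has error $O(\sqrt u)$ there. Thus the best order of error is $\sqrt u$ with zero, one, two, or three error-free additions, and it drops to $O(u)$ with four.

Table 3 compares operation counts. We charge six operations for `TwoSum`, three for `FastTwoSum`, two for `TwoProd`, none for negation, and one for everything else. The `AccuX` counts follow the listings in [3] literally and exclude its square-root subroutine.

**Table 3: Cost of one intersection point.**

| Algorithm | `TwoSum` | `FastTwoSum` | Operations |
|---|---|---|---|
| `AccuX` [3] | 25 | 8 | about 310 |
| `ResX` | 4 | 0 | 90 |

We have not run timing experiments or optimized the constant $C$. In particular, we do not claim the leading constant $3\sqrt{1-z_0^2}$ that [3] reports for `AccuX` away from tangency.

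## 7 Conclusions

In the standard rounding model, a finite, precision-independent program that is correct in exact arithmetic needs exactly four error-free additions to locate nearly tangent intersections with error $O(u)$. Exact products, FMAs, and branching cannot replace any of the four. The number is one less than the dimension of the Newton polytope of the discriminant. The same rule gives the optimal counts, near regular zeros, for dot products, Horner evaluation, and determinants.

## 8 Future Work

We have counted error-free additions only. The least number of error-free products and FMAs for the intersection problem remains open, as does the least total number of IEEE instructions. It would also be useful to characterize the polynomials for which Theorem 4.4 is sharp. For both determinants and latitude intersections, the bound is attained by computing an approximate witness of degeneracy and evaluating its residuals accurately. The same approach may reduce the cost of other geometric calculations.
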